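# How Fast Policy Randomness Carries Information: Capacity, Dispersion and Error-Exponent Bounds for Distribution-Preserving Communication in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that shares randomness with an observer can signal through the states of a Markov decision process while following a prescribed stochastic policy for every message. Chen and Gündüz proposed a scheme for this task, PRAM, and proved that its error probability vanishes for a fixed message set, that is, at rate zero. We treat positive rates in finite MDPs with a known kernel and an irreducible reference chain. Under a weaker distinguishability condition than theirs, we prove a finite-length error bound for PRAM whose constants do not depend on the message set. It follows that PRAM attains capacity. When the dispersion is positive, its payload at any fixed error probability is within $O(\log n)$ nats of the best possible in $n$ steps. We then construct a tilted scheme that uses $O(n\log n)$ real arithmetic operations. For positive dispersion, it attains the optimal fixed-length error exponent from capacity down to a rate strictly below the critical rate. Finally, when the observer chooses when to stop, we determine the optimal exponent at every rate below capacity.

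## 1 Introduction

A stochastic policy fixes the law of each action but not its realization. Chen and Gündüz (2026) used this freedom to embed a message in the behavior of an agent, for applications such as policy watermarking and trajectory provenance. In their problem, *distribution-preserving implicit communication (DPIC)*, the observer sees the states and a shared random key, but not the actions. The agent must follow the reference policy whichever message it sends.

Their scheme is *posterior-matching randomness modulation (PRAM)*. Its reliability theorem states that, for a fixed finite message set, the posterior of the transmitted message tends to one almost surely. The theorem does not say how many bits fit in a trajectory, how quickly the error decays, or whether another scheme does better.

The obstacle to such statements is that PRAM places each message at the midpoint of its posterior interval. When some messages carry substantial mass, the observer's predictive law differs from the reference kernel, and the growth of the true posterior depends on all the competitors. We control this effect through the accumulated collision probability of the posterior. While that quantity is small, the posterior follows the information density. Once it is large, an error is exponentially unlikely.

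We obtain four results, all for finite MDPs with an irreducible reference chain and positive capacity $C$.

**(i)** Under a condition that a suitable numbering of the actions always ensures, PRAM satisfies a Shannon–Feinstein-type bound for every message set, prior and blocklength (Theorem 1).

**(ii)** Under the same condition, PRAM has exponentially small error at every rate below $C$, and no scheme is reliable above $C$. If the dispersion $V$ is positive, PRAM is also second-order optimal (Theorem 2).

**(iii)** A tilted version of PRAM satisfies Gallager's bound for parameters up to $1+\varpi/100$, where $\varpi$ is the smallest positive action probability. The classical range ends at $1$. If $V>0$, this gives the exact error exponent on an interval reaching strictly below the critical rate (Theorem 3). The order $\varpi$ of the extension is best possible in general.

**(iv)** With a stopping time, the optimal exponent is $D(1-R/C)$ for all $0\le R<C$, where $D$ is an average of optimal transport values (Theorem 4).

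## 2 Related Work

**Communication through actions.** The closest work is Chen and Gündüz (2026), from which we take the model and PRAM. Wu et al. (2025) study the tradeoff between rate and reward without a per-message constraint. Guo et al. (2026) combine posterior matching with a confirmation phase for language-model steganography, without claiming asymptotic optimality. Standard random coding, with an exponentially large codebook, would achieve our values of $C$ and $V$ and our exponent above the critical rate. The points here are that PRAM itself achieves the first two, and that an efficient scheme goes beyond random coding.

**Posterior matching.** Posterior matching is due to Shayevitz and Feder (2011). Li and El Gamal (2015) introduced the random cyclic shift; see also Shayevitz and Feder (2016). For discrete memoryless channels (DMCs), the Li–El Gamal scheme achieves capacity with $O(n\log n)$ operations, and its exponent is within $O((C-R)^3)$ of the sphere-packing exponent. Its analysis rests on a pseudo-posterior that is a scalar Markov chain, which the PRAM posterior is not.

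Li and El Gamal asked whether a modification attains the sphere-packing exponent exactly at high rates, and whether their scheme attains the dispersion. Theorem 3 answers the first question. Theorem 2 answers the second for PRAM, the midpoint variant of their scheme.

**Fixed-length feedback exponents.** Encoding by tilted likelihoods goes back to Zigangirov (1970) and D'yachkov (1975), and Nakiboğlu and Zheng (2009) analyzed it in the manner of Gallager (1965). We use both ideas. Those works give exponents for binary-input and $k$-ary symmetric channels, and Nakiboğlu and Zheng (2012) list as open a constructive technique that beats the random coding bound on all DMCs. The couplings of Lemma 5 give such a technique, using common randomness. Zong (2026) recently characterized the feedback reliability function of unconstrained DMCs, partly through limits of game values. For those channels our contribution is an explicit scheme of low complexity.

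**Variable-length codes.** Theorem 4 is the DPIC counterpart of the theorem of Burnashev (1976) and its Markov extension by Como et al. (2009). The proof adapts the scheme of Yamamoto and Itoh (1979), the two-stage converse of Berlin et al. (2009), and the log-odds drift used by Naghshvar et al. (2015).

**Notations.** Logarithms are natural, $s^t=(s_1,\dots,s_t)$, and $\mathsf Q$ is the standard Gaussian tail function. The random message is $\mathbf m$, and $\mathbb E_m$ is expectation given $\mathbf m=m$.

## 3 Problem Statement

### 3.1 System Model

The state set $\mathcal S$ and action set $\mathcal A$ are finite. Both parties know the kernel $T(s'|s,a)$ and the reference policy $\pi(a|s)$. Put
$$P_\pi(s'|s)=\sum_a\pi(a|s)T(s'|s,a).$$
The message takes values in $\{0,\dots,M-1\}$ and has a positive prior $P_{\mathbf m}$. The key symbols $u_1,u_2,\dots$ are i.i.d. uniform on $[0,1)$. The message, the key and $s_1$ are independent, and the law of $s_1$ is arbitrary. A key symbol can be split into several independent uniform variables when needed. Let $\mathcal G_t=\sigma(s^t,u^{t-1})$, and let $\rho_t$ be the posterior of $\mathbf m$ given $\mathcal G_t$.

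### 3.2 Problem Formulation

An encoder assigns to each message an action $a_t(m)$, a function of $(m,s^t,u^t)$. The agent plays $a_t=a_t(\mathbf m)$. The encoder is *distribution-preserving* if, for every $(m,s^t,u^{t-1})$, the law of $a_t(m)$ over $u_t$ is $\pi(\cdot|s_t)$. This is the property proved for PRAM in Theorem 1 of Chen and Gündüz (2026). All schemes below are required to have it.

A decoder computes $\hat m$ from $(s^{n+1},u^n)$, and $P_e^{(n)}=\mathbb P(\hat m\ne\mathbf m)$. For uniform messages we consider three optimal quantities.

- $\epsilon^*(n,M)$ is the infimum of $P_e^{(n)}$ over all schemes.
- $M^*(n,\epsilon)$ is the largest $M$ with $\epsilon^*(n,M)\le\epsilon$.
- $\epsilon^*_{\rm vl}(n,M)$ is the infimum of the error probability when the observer decodes after a random number $\tau$ of steps, with $\{\tau\le t\}\in\mathcal G_{t+1}$ and $\mathbb E\tau\le n$.

At rate $R$ we take $M_n=\max\{2,\lceil e^{nR}\rceil\}$ equiprobable messages.

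Every scheme gives the state–action process its reference law. Hence the law of the information density
$$\imath_n=\sum_{t=1}^n\log\frac{T(s_{t+1}|s_t,a_t)}{P_\pi(s_{t+1}|s_t)}$$
does not depend on the scheme. When $P_\pi$ is irreducible with stationary law $\mu$, define
$$C(s)=\sum_a\pi(a|s)D_{\rm KL}\big(T(\cdot|s,a)\,\|\,P_\pi(\cdot|s)\big),\qquad C=\sum_s\mu(s)C(s),\qquad V=\lim_n\frac{\operatorname{Var}\imath_n}{n}.$$

## 4 Distribution-Preserving Communication at Positive Rates

### 4.1 Coding Schemes

Let $f_s$ be the inverse distribution function of $\pi(\cdot|s)$, viewed as a map from the circle $\mathbb R/\mathbb Z$ to the support of $\pi(\cdot|s)$. A probability vector $w$ on the messages divides $[0,1]$ into consecutive intervals with midpoints
$$x_w(m)=\sum_{j<m}w(j)+\tfrac12w(m).$$

**PRAM** (Chen and Gündüz, 2026) sets $a_t(m)=f_{s_t}(x_{\rho_t}(m)+u_t)$. It decodes to a maximizer of $\rho_{n+1}$, with ties broken uniformly.

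**Tilted PRAM** has a parameter $\lambda\ge0$. Let $\varpi$ be the smallest positive value of $\pi(a|s)$, so that $\varpi\le1/2$ unless $\pi$ is deterministic. Set
$$\beta=\frac1{1+\lambda},\qquad \delta=\frac{\varpi^3}{4},\qquad N=\Big\lceil\frac{100}{\varpi\delta^2}\Big\rceil .$$
Both parties maintain the weights
$$w_1(m)=1,\qquad w_{t+1}(m)=w_t(m)\,T(s_{t+1}|s_t,a_t(m))^\beta .$$
At time $t$, let $w$ be $w_t$ normalized to sum to one. If $w_t=0$, which has probability zero, let $w$ be uniform. There are two kinds of step.

1. *Diffuse step*, when $\max_m w(m)\le\delta$. Set $a_t(m)=f_{s_t}(x_w(m)+u_t)$.

2. *Concentrated step*, when $\max_m w(m)>\delta$. Divide $[0,1]$ into $N$ equal cells, and group together the messages whose midpoints lie in the same cell. Order the groups by total weight, $W_1\ge W_2\ge\cdots$. Use $u_t$ to draw $A_1,A_2,\dots$ successively according to
$$\mathbb P(A_i=a\mid A_1,\dots,A_{i-1})=\pi(a|s_t)+\varpi\sum_{j<i}W_j\big(\pi(a|s_t)-\mathbf 1\{A_j=a\}\big).\tag{1}$$
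Every message in group $i$ receives action $A_i$.

The decoder outputs a maximizer of $w_{n+1}$. Rule (1) steers each group away from the actions of heavier groups without changing its marginal law.

**Proposition 1 (Preservation and Complexity).** *Tilted PRAM is distribution-preserving. Both schemes can be encoded and decoded with $O(n\log n)$ operations, counting each real arithmetic operation, comparison or rounding as one. The implied constant does not depend on $M$.*

*Proof.* See Appendix A.1. ∎

### 4.2 Reliability Analysis

**Assumption 1.** $P_\pi$ is irreducible and $C>0$.

**Assumption 2.** For some state $s^*$, the function $h(u)=T(\cdot|s^*,f_{s^*}(u))$ has no nonzero period on $\mathbb R/\mathbb Z$, up to null sets.

Chen and Gündüz assume irreducibility and a state with at least two supported actions, all having different transition laws. Their conditions imply ours, because a level set of $h$ is then a proper arc, which no nonzero rotation preserves. More generally, whenever $C>0$, Assumption 2 can be arranged: choose $s^*$ with $C(s^*)>0$, and give consecutive numbers to actions with equal transition laws there. If $C=0$, the observations are independent of the message under every scheme.

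**Theorem 1 (Finite-Length Reliability of PRAM).** *Under Assumptions 1 and 2, there is $c>0$, depending only on $T$, $\pi$ and the numbering of the actions, such that for every $M$, prior, $n\ge1$ and $\gamma>0$, PRAM satisfies*
$$P_e^{(n)}\le\mathbb P\Big(\imath_n\le\log\frac1{P_{\mathbf m}(\mathbf m)}+\gamma\Big)+2e^{-c\gamma}.\tag{2}$$
*For a uniform prior, all messages have the same error probability. For a fixed message set, $1-\rho_n(\mathbf m)\to0$ exponentially fast almost surely.*

*Proof.* See Appendix A.2. ∎

The last assertion contains Theorem 2 of Chen and Gündüz (2026). Because $c$ does not depend on $M$, the bound also applies to exponentially large message sets.

**Theorem 2 (Capacity and Dispersion).** *Suppose Assumptions 1 and 2 hold.*

*(a) At every rate $R<C$, the error probability of PRAM tends to zero exponentially fast. At every $R>C$, $\epsilon^*(n,M_n)$ tends to one exponentially fast.*

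*(b) If $V>0$, then for every $\epsilon\in(0,1)$,*
$$\log M^*(n,\epsilon)=nC-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+O(\log n),$$
*and PRAM achieves this expansion.*

*Proof.* See Appendix A.3. ∎

For error exponents, define
$$g_\lambda(s,s')=\sum_a\pi(a|s)T(s'|s,a)^{1/(1+\lambda)},\qquad G_\lambda(s,s')=g_\lambda(s,s')^{1+\lambda}.$$
The matrix $G_\lambda$ has the same support as $P_\pi$, so it is irreducible. Let $e^{-E_0(\lambda)}$ be its Perron eigenvalue and $v_\lambda$ a positive right eigenvector. The critical rate is $E_0'(1)$.

**Theorem 3 (Fixed-Length Exponent).** *Suppose Assumption 1 holds, and let $\lambda^*=1+\varpi/100$.*

*(a) For uniform messages, all $n$ and $M$, and $0\le\lambda\le\lambda^*$, tilted PRAM satisfies*
$$P_e^{(n)}\le\frac{\max v_\lambda}{\min v_\lambda}\,M^\lambda e^{-nE_0(\lambda)}.\tag{3}$$

*(b) If $V>0$, then $E_0'(\lambda^*)<E_0'(1)<C$, and for every $R\in[E_0'(\lambda^*),C)$,*
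$$\lim_{n\to\infty}-\frac1n\log\epsilon^*(n,M_n)=\max_{\lambda\ge0}\{E_0(\lambda)-\lambda R\}.$$
*Tilted PRAM with the maximizing $\lambda$ attains this exponent.*

*Proof.* See Appendix A.4. ∎

For variable-length coding, let $\Pi_s$ be the set of laws on $\mathcal A^2$ whose two marginals equal $\pi(\cdot|s)$. With the convention $0\cdot\infty=0$, put
$$D(s)=\max_{\omega\in\Pi_s}\sum_{a,a'}\omega(a,a')D_{\rm KL}\big(T(\cdot|s,a)\,\|\,T(\cdot|s,a')\big),\qquad D=\sum_s\mu(s)D(s).$$
The product coupling and convexity show that $D\ge C$.

**Theorem 4 (Variable-Length Exponent).** *Suppose Assumption 1 holds and $0\le R<C$. If $D<\infty$, then*
$$\lim_{n\to\infty}-\frac1n\log\epsilon^*_{\rm vl}(n,M_n)=D\Big(1-\frac RC\Big).$$
*If $D=\infty$, then $\epsilon^*_{\rm vl}(n,M_n)=0$ for all large $n$.*

*Proof.* See Appendix A.5. ∎

The achievability statements in Theorems 3 and 4 also hold for each individual message. It suffices to add to the message a uniform offset modulo $M$, taken from the first key symbol.

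## 5 Examples

**Memoryless channels.** A DMC $W$ with feedback is the case $T(s'|s,a)=W(s'|a)$, where $\pi$ is a fixed input law and $\mathcal S$ is the set of reachable outputs. Then $E_0$ is Gallager's function for $\pi$. By (3), tilted PRAM attains the random coding exponent of $\pi$ at every rate, and strictly exceeds it for $R<E_0'(1)$. Optimizing $\pi$ gives the sphere-packing exponent of any DMC above its critical rate, with $O(n\log n)$ operations.

**The order of $\lambda^*-1$ is sharp.** Let $\pi$ be uniform on $k\ge3$ actions, so $\varpi=1/k$. Take $k$ states and
$$T(s'|s,a)=(1-\eta)/k+\eta\mathbf 1\{s'=a\}.$$
As $\eta\to0$, Taylor expansion gives
$$E_0(\lambda)=\frac{\lambda}{1+\lambda}\cdot\frac{(k-1)\eta^2}{2}+O(\eta^3).$$
Let $M=2$. In each step of any scheme, the two messages use either the same action or two different actions, and all pairs of different actions are equivalent up to relabeling. So the observations can be simulated from $n$ i.i.d. samples for one fixed pair of rows. By Chernoff's theorem and symmetry, the error exponent is at most the Bhattacharyya distance of that pair, which is $k\eta^2/4+O(\eta^3)$.

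For any $\lambda>k/(k-2)$ and sufficiently small $\eta$, this is less than $E_0(\lambda)$. Thus no scheme can extend (3) to all MDPs beyond $\lambda=1+2\varpi/(1-2\varpi)$.

**The cost of preserving the policy.** Suppose a state has two actions with probabilities $1-\theta$ and $\theta\le1/2$, and transition laws $T_1,T_2$. The two off-diagonal masses of a coupling are equal and at most $\theta$, so
$$D(s)=\theta\,[D_{\rm KL}(T_1\|T_2)+D_{\rm KL}(T_2\|T_1)].$$
Burnashev's unconstrained coefficient for these two rows is the larger of the two divergences.

## 6 Conclusion

Under Assumptions 1 and 2, PRAM attains capacity, and it is second-order optimal when $V>0$. For $V>0$, tilting its weights and coupling heavy messages negatively gives the optimal fixed-length exponent down to $E_0'(\lambda^*)$. With a stopping time, the optimal exponent is determined at all rates below capacity.

We have not determined the fixed-length exponent below $E_0'(\lambda^*)$. The constants $c$ and $N$ are not optimized, and the analysis assumes a known kernel and fully observed states.

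# Appendix

## A Technical Proofs

Two facts are used repeatedly.

First, under every message, the next state has law $P_\pi(\cdot|s_t)$ given $\mathcal G_t$. For any $\varphi:\mathcal S\to\mathbb R$, irreducibility provides a solution of $\varphi-\mu(\varphi)=\hat\varphi-P_\pi\hat\varphi$. Thus $\sum_{t\le n}(\varphi(s_t)-\mu(\varphi))$ is a martingale with bounded increments plus a bounded term. By optional stopping,
$$\mathbb E\sum_{t=1}^\tau\varphi(s_t)=\mu(\varphi)\,\mathbb E\tau+O(1),\tag{4}$$
uniformly over schemes and integrable stopping times.

Second, fix a state $s$ with $k$ supported actions, a probability vector $w$, and a uniform shift $u$. Call $m$ *cut* if the interior of its shifted interval contains a jump of $f_s$. There are at most $k$ jumps. Hence at most $k$ messages are cut, and $m$ is cut with probability at most $kw(m)$. Since $f_s$ is constant inside each uncut interval, every function $X$ on the supported actions satisfies
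$$\Big|\sum_mw(m)X\big(f_s(x_w(m)+u)\big)-\sum_a\pi(a|s)X(a)\Big|\le(\max X-\min X)\sum_{m\text{ cut}}w(m).\tag{5}$$

### A.1 Proof of Proposition 1

In a diffuse step, $x_w(m)+u_t$ is uniform on the circle, so $a_t(m)$ has law $\pi(\cdot|s_t)$.

In a concentrated step, the right side of (1) sums to one. It is at least $\pi(a|s_t)-\varpi\ge0$ on the support, and by induction it vanishes off the support. Taking expectations in (1) shows, again by induction, that each $A_i$ has law $\pi(\cdot|s_t)$.

For complexity we follow Li and El Gamal (2015). Midpoints are monotone in $m$, so each step divides the messages into $O(1)$ runs of consecutive indices with a common action. After $t$ steps, the weights (or the PRAM posterior) are therefore constant on each of $O(t)$ runs. Store these runs in a balanced search tree with subtree sums, subtree maxima and lazily propagated scale factors. Locating an endpoint by cumulative weight, splitting a run, rescaling a range and finding a maximizer each cost $O(\log n)$. Each step needs $O(1)$ such operations. ∎

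### A.2 Proof of Theorem 1

Let $d=|\mathcal S|$, and let $p_{\min}$ be the smallest positive entry of $P_\pi$. The first lemma gives a contraction that is uniform in the posterior and in the number of messages.

**Lemma 1.** *There is $\kappa\in(0,1)$, independent of $M$ and the prior, with the following property. For every $m$, the odds $z_t=(1-\rho_t(m))/\rho_t(m)$ form a supermartingale given $\mathbf m=m$, and*
$$\mathbb E_m\big[\sqrt{z_{t+d}}\mid\mathcal G_t\big]\le(1-\kappa)\sqrt{z_t}.$$

*Proof.* Given $\mathbf m=m$, we have $\rho_t(m)>0$ almost surely. If $z_t=0$ it stays zero, so assume $z_t>0$. Write $x=x_{\rho_t}$. Let $\nu$ be the law on the circle that puts mass $\rho_t(j)/(1-\rho_t(m))$ at $x(j)-x(m)$, for each $j\ne m$.

We first show that $\nu([1/8,7/8])\ge1/2$. Consider the other messages whose midpoints lie less than $1/8$ clockwise from $x(m)$. If their total mass is $b>0$, the farthest one is at distance at least $(\rho_t(m)+b)/2$. Hence $b\le(1/4-\rho_t(m))^+$. The same holds counterclockwise, and $2(1/4-\rho_t(m))^+\le(1-\rho_t(m))/2$.

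Put $h_s(u)=T(\cdot|s,f_s(u))$ and $\bar h_s(u)=\int h_s(u+\alpha)\,\nu(d\alpha)$. With $u=x(m)+u_t$, which is uniform, the next state has law $h_{s_t}(u)$. Bayes' rule gives
$$z_{t+1}/z_t=\bar h_{s_t}(u)(s_{t+1})\big/h_{s_t}(u)(s_{t+1}).$$
So $z_t$ is a supermartingale. Moreover, the conditional mean of $\sqrt{z_{t+1}/z_t}$ is the average over $u$ of the Bhattacharyya coefficient of $h_{s_t}(u)$ and $\bar h_{s_t}(u)$.

At $s^*$, the function $\Delta(\alpha)=\int\|h(u+\alpha)-h(u)\|_2^2\,du$ is continuous. By Assumption 2, its minimum $\Delta_0$ on $[1/8,7/8]$ lies in $(0,2]$. The entries of $h$ lie in $[0,1]$, so
$$\int{\rm TV}\big(h(u),\bar h(u)\big)\,du\ge\int\langle h(u),h(u)-\bar h(u)\rangle\,du=\frac12\int\Delta\,d\nu\ge\frac{\Delta_0}4 .$$
The Bhattacharyya coefficient is at most $1-{\rm TV}^2/2$. With $\kappa_0=\Delta_0^2/32\le1/8$, Jensen's inequality gives
$$\mathbb E_m[\sqrt{z_{t+1}}\mid\mathcal G_t]\le\big(1-\kappa_0\mathbf 1\{s_t=s^*\}\big)\sqrt{z_t}.\tag{6}$$

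Now condition on $\mathcal G_t$, and put $L_i=\sqrt{z_{t+i}/z_t}$ and $\eta=1-\mathbb E_mL_d$. The means $\mathbb E_mL_i$ are nonincreasing and $\mathbb E_mL_i^2\le1$. Therefore $\mathbb E_m(L_i-1)^2\le2\eta$ for $i\le d$. By irreducibility, for some $0\le i<d$ the event $s_{t+i}=s^*$ has probability at least $p_0=p_{\min}^d$. By (6),
$$\eta\ge\kappa_0\,\mathbb E_m\big[L_i\mathbf 1\{s_{t+i}=s^*\}\big]\ge\kappa_0\big(p_0-\sqrt{2\eta}\big).$$
Thus either $\eta\ge p_0^2/8$ or $\eta\ge\kappa_0p_0/2$. Take $\kappa=\kappa_0p_0^2/2$. ∎

Define the collision probability, its running sum, and a potential:
$$q_t=\sum_m\rho_t(m)^2,\qquad\Gamma_n=\sum_{t=1}^nq_t,\qquad\Psi_t=\sum_m\rho_t(m)\sqrt{1-\rho_t(m)}.$$
Note that $1-\max_m\rho_t(m)\le\Psi_t\le1$.

**Lemma 2.** *With $c_1=\kappa/(3d)$, we have $\mathbb E[\Psi_{n+1}e^{c_1\Gamma_n}]\le2$.*

*Proof.* Fix $t<t'$ and a message with $\rho=\rho_t(m)\in(0,1)$. Put $r=z_{t'}/z_t$. Then
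$$\frac{1-\rho_{t'}(m)}{1-\rho}=\frac r{\rho+(1-\rho)r}\le\big(\rho\sqrt r+1-\rho\big)^2,$$
because the weighted harmonic mean of $r$ and $1$ is at most their power mean of order $1/2$. Also,
$$\mathbb E[\Psi_{t'}|\mathcal G_t]=\sum_m\rho_t(m)\,\mathbb E_m\big[\sqrt{1-\rho_{t'}(m)}\mid\mathcal G_t\big].$$
By Lemma 1, $\Psi_t$ is a supermartingale and
$$\mathbb E[\Psi_{t+d}|\mathcal G_t]\le\Psi_t-\kappa\sum_m\rho_t(m)^2\sqrt{1-\rho_t(m)}.$$

The last sum is at least $q_t\Psi_t/3$. To see this, let $\ell=\max_m\rho_t(m)$. If $\ell\le1/2$, the sum is at least $q_t/\sqrt2$. If $\ell>1/2$, use $q_t\le\ell$ and $\Psi_t\le\sqrt{1-q_t}\le\sqrt{2(1-\ell)}$ to get $q_t\Psi_t\le2\sqrt2\,\ell^2\sqrt{1-\ell}$. Consequently,
$$\mathbb E[\Psi_{t+d}|\mathcal G_t]\le\Psi_te^{-\kappa q_t/3}.$$

Let $\Gamma^{(i)}$ be the sum of $q_t$ over $t\le n$ with $t\equiv i\pmod d$. Iterate the last inequality along this residue class. At its final index, use $q_t\le1$ and the supermartingale property. This gives $\mathbb E[\Psi_{n+1}e^{\kappa\Gamma^{(i)}/3}]\le e^{\kappa/3}\le2$. Finally, $e^{c_1\Gamma_n}\le d^{-1}\sum_ie^{\kappa\Gamma^{(i)}/3}$ by convexity. ∎

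Next let
$$\bar P_t(s')=\sum_m\rho_t(m)T(s'|s_t,a_t(m)),\qquad\Lambda_n=\sum_{t=1}^n\log\frac{\bar P_t(s_{t+1})}{P_\pi(s_{t+1}|s_t)}.$$

**Lemma 3.** *With $c_2=|\mathcal A|/p_{\min}$, we have $\mathbb E\,e^{\Lambda_n-c_2\Gamma_n}\le1$.*

*Proof.* By (5) with $X(a)=T(s'|s_t,a)$, almost surely
$$\frac{\bar P_t(s_{t+1})}{P_\pi(s_{t+1}|s_t)}\le1+\frac1{p_{\min}}\sum_{m\text{ cut}}\rho_t(m).$$
Given $\mathcal G_t$, the right side has mean at most $1+c_2q_t\le e^{c_2q_t}$. Iterate over $t$. ∎

*Proof of Theorem 1.* Take $c=c_1/(c_1+c_2)$. Since $\Psi_{n+1}\le1$, Hölder's inequality and Lemmas 2 and 3 give
$$\mathbb E[\Psi_{n+1}e^{c\Lambda_n}]\le\mathbb E\big[(e^{\Lambda_n-c_2\Gamma_n})^c(\Psi_{n+1}e^{c_1\Gamma_n})^{1-c}\big]\le2.$$
The variable $\Lambda_n$ is $\mathcal G_{n+1}$-measurable, and the error probability given $\mathcal G_{n+1}$ is at most $\Psi_{n+1}$. Hence
$$\mathbb P(\hat m\ne\mathbf m,\ \Lambda_n>\gamma)\le2e^{-c\gamma}.$$
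By Bayes' rule, $P_{\mathbf m}(\mathbf m)e^{\imath_n-\Lambda_n}=\rho_{n+1}(\mathbf m)\le1$. So $\Lambda_n\le\gamma$ implies $\imath_n\le\log(1/P_{\mathbf m}(\mathbf m))+\gamma$. This proves (2).

A cyclic relabeling of the messages rotates all midpoints by a common $\mathcal G_t$-measurable angle, which the uniform shift absorbs. Under a uniform prior, the error probability is therefore the same for all messages.

Lastly, Lemma 1 gives $\mathbb E_m\sqrt{z_{n+1}}\le\sqrt{z_1}(1-\kappa)^{\lfloor n/d\rfloor}$. Markov's inequality and the Borel–Cantelli lemma give almost sure exponential convergence. ∎

### A.3 Proof of Theorem 2

We use the following form of the bound of Verdú and Han (1994).

**Lemma 4.** *Let $K$ be a stochastic matrix with the same support as $P_\pi$, and let*
$$J_n=\sum_{t\le n}\log\frac{T(s_{t+1}|s_t,a_t)}{K(s_{t+1}|s_t)}.$$
*Then $\epsilon^*(n,M)\ge\mathbb P(J_n\le\log M-\gamma)-e^{-\gamma}$ for all $\gamma>0$, where $\mathbb P$ is the reference law.*

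*Proof.* Fix a scheme and condition on $s_1$ and $u^n$. The probability of correct decoding together with $J_n\le\log M-\gamma$ is a sum over paths $(s_2,\dots,s_{n+1})$. Each contributing path has mass
$$M^{-1}\prod_tT(s_{t+1}|s_t,a_t(\hat m))\le e^{-\gamma}\prod_tK(s_{t+1}|s_t).$$
The total is at most $e^{-\gamma}$. By distribution preservation, the law of $J_n$ does not depend on the scheme. ∎

*Proof of Theorem 2.* The $t$-th summand of $\imath_n$ is bounded and has conditional mean $C(s_t)$. The decomposition behind (4) shows that $\imath_n-nC$ is a martingale with bounded increments plus a bounded term. By Azuma's inequality, $\mathbb P(|\imath_n-nC|>n\eta)$ is exponentially small for every $\eta>0$. Part (a) follows from (2) and Lemma 4, with $K=P_\pi$ and $\gamma=n|C-R|/2$.

For (b), we use the Berry–Esseen theorem for Markov chains (Bolthausen, 1980). It states that an additive functional of a finite irreducible aperiodic chain, with positive asymptotic variance and any initial law, is within $O(n^{-1/2})$ of its Gaussian limit in Kolmogorov distance. Apply it to the chain $(s_t,a_t,s_{t+1})$. If this chain is periodic, first condition on $s_1$ and group the steps into blocks of one period, which leaves a bounded remainder. We obtain
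$$\sup_y\big|\mathbb P(\imath_n\le nC-y\sqrt{nV})-\mathsf Q(y)\big|=O(n^{-1/2}).$$

Let $b_n=nC-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)$, and let $n$ be large. Then $\mathbb P(\imath_n\le b_n-\log n)$ is below $\epsilon$, and $\mathbb P(\imath_n\le b_n+\log n)$ is above $\epsilon$, each by a margin of order $(\log n)/\sqrt n$.

If $\log M\le b_n-(1+1/c)\log n$, then (2) with $\gamma=(\log n)/c$ shows that PRAM has error below $\epsilon$. If $\log M\ge b_n+2\log n$, then Lemma 4 with $\gamma=\log n$ gives $\epsilon^*(n,M)>\epsilon$. ∎

### A.4 Proof of Theorem 3

The main step is a one-step inequality that does not involve the kernel. In this subsection, $\|\cdot\|$ is the $L^2$ norm of a random variable.

**Lemma 5.** *Let $a(m)$ be the actions produced by one step of tilted PRAM from a probability vector $w$ in state $s$. Let $X\ge0$ be a function on the supported actions with mean one under $\pi(\cdot|s)$. Then for $0<p\le1+\varpi/200$,*
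$$\mathbb E\Big[\Big(\sum_{m\ne j}w(m)w(j)X(a(m))X(a(j))\Big)^p\Big]\le\Big(\sum_{m\ne j}w(m)w(j)\Big)^p .$$

*Proof.* Let $B=\sum_{m\ne j}w(m)w(j)$. We may assume $B>0$. Let $Z$ be the sum on the left divided by $B$, and let $\sigma^2$ be the variance of $X$ under $\pi(\cdot|s)$. Since supported actions have probability at least $\varpi$,
$$X\le1/\varpi,\qquad(\max X-\min X)^2\le2\sigma^2/\varpi,\qquad\|X^2-1\|\le2\sigma/\varpi.\tag{7}$$
We will find $y\ge0$ such that
$$\mathbb EZ\le1-\varpi y/5,\qquad\mathbb E(Z-1)^2\le31\,y(1+y).\tag{8}$$

This suffices. For $p\le1$, apply Jensen's inequality. For $p>1$, (8) gives $\mathbb EZ^2\le1+31y+31y^2\le e^{31y}$. Hölder's inequality then gives
$$\mathbb EZ^p\le(\mathbb EZ)^{2-p}(\mathbb EZ^2)^{p-1}\le\exp\Big\{\varpi y\Big(\frac{31}{200}-\frac{2-p}5\Big)\Big\}\le1 .$$

*Diffuse step.* Put $q=\sum_mw(m)^2\le\delta\le1/32$ and $y=\sigma^2q$. Let $S=\sum_mw(m)(X(a(m))-1)$, which has mean zero. There are $k\le1/\varpi$ supported actions. By (5) and (7), $|S|\le k\delta/\varpi\le1$. By Cauchy–Schwarz over the cut messages,
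$$\mathbb ES^2\le\frac{2\sigma^2}\varpi\,k\sum_mw(m)^2\,kw(m)\le\frac{2\delta}{\varpi^3}\,y=\frac y2 .$$
We have $B=1-q$ and
$$B(Z-1)=S(2+S)-\sum_mw(m)^2\big(X(a(m))^2-1\big).$$
The right side has mean $\mathbb ES^2-y\le-y/2$. Its norm is at most $3\sqrt{y/2}+2q\sigma/\varpi$, and $2q\sigma/\varpi\le\sqrt y$ because $q\le\varpi^3/4$. Since $31/32\le B\le1$, we get $\mathbb EZ\le1-y/2$ and $\|Z-1\|\le4\sqrt y$. This proves (8).

*Concentrated step: setup.* In a group with at least two messages, the extreme midpoints are separated by at least half the group's weight. Such a group therefore has weight at most $2/N<\delta$. It follows that the heaviest message is alone in its group, and that $W_1=\ell:=\max_mw(m)\in(\delta,1)$. Now put
$$q=\sum_iW_i^2>\delta^2,\qquad y=\sigma^2q,\qquad B_0=1-q\in[1-\ell,\,2(1-\ell)].$$
With $X_i=X(A_i)$, define
$$S_i=\sum_{j\le i}W_j(X_j-1),\qquad U_i=\sum_{j\le i}W_jX_j,\qquad Z_0=\frac1{B_0}\sum_{i\ne j}W_iW_jX_iX_j .$$
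We bound the mean and fluctuation of $Z_0$, and then account for pairs of messages within a group.

*The mean of $Z_0$.* Rule (1) gives $\mathbb E[X_i-1\mid A_1,\dots,A_{i-1}]=-\varpi S_{i-1}$. Hence
$$\mathbb ES_i^2=(1-2\varpi W_i)\,\mathbb ES_{i-1}^2+\sigma^2W_i^2 .$$
In particular, $\mathbb ES_i^2\le y$ and $\mathbb EU_i^2\le1+y$. Let $S$ be the last $S_i$. Solving the recursion and using $1-e^{-r}\ge r/2$ on $[0,1]$,
$$B_0(1-\mathbb EZ_0)=y-\mathbb ES^2=\sigma^2\sum_jW_j^2\Big(1-\prod_{i>j}(1-2\varpi W_i)\Big)\ge\varpi\sigma^2\sum_{j<i}W_j^2W_i .$$
Because the weights are sorted,
$$\sum_{j<i}W_j^2W_i\ge\frac12\sum_jW_j^2(1-W_j)\ge\frac{q(1-\ell)}2\ge\frac{qB_0}4 .$$
Therefore $\mathbb EZ_0\le1-\varpi y/4$.

*The fluctuation of $Z_0$.* The variables $\xi_i=X_i-1+\varpi S_{i-1}$ are martingale differences. The law (1) is at most $(1+\varpi)\pi(\cdot|s)$, so their conditional variances are at most $3\sigma^2/2$. Expanding $Z_0$ gives
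$$B_0(Z_0-1)=2\sum_{i\ge2}W_i(1-\varpi U_{i-1})S_{i-1}+2\sum_{i\ge2}W_iU_{i-1}\xi_i .$$
Here $0\le\varpi U_{i-1}\le1$, and the terms of the second sum are orthogonal. Thus
$$B_0\|Z_0-1\|\le2(1-\ell)\sqrt y+\Big(6\sigma^2(1+y)\sum_{i\ge2}W_i^2\Big)^{1/2}.$$
Let $q'=\sum_{i\ge2}W_i^2/(1-\ell)^2\le1$. Then $q=\ell^2+(1-\ell)^2q'\ge q'/2$. Dividing by $B_0\ge1-\ell$ gives
$$\|Z_0-1\|\le(2+\sqrt{12})\sqrt{y(1+y)}.$$

*Pairs within a group.* These pairs have total weight $B-B_0\le2(1-\ell)/N$. So $Z=(1-\theta)Z_0+\theta Z_1$, where $Z_1$ is a fixed convex combination of the $X_i^2$, and
$$\theta=\frac{B-B_0}B\le\frac2N\le\frac{\varpi q}{50}\le\frac1{100}.$$
We have $\mathbb EZ_1=1+\sigma^2$, and $\|Z_1-1\|\le2\sigma/\varpi$ by (7). Hence
$$\mathbb EZ\le1-\Big(\frac{0.99}4-\frac1{50}\Big)\varpi y,\qquad\|Z-1\|\le\Big(2+\sqrt{12}+\frac1{25}\Big)\sqrt{y(1+y)}.$$
The first constant exceeds $1/5$, and the square of the second is less than $31$. This proves (8). ∎

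*Proof of Theorem 3(a).* Put $p=(1+\lambda)/2$ and $\Phi(w)=(\sum_{m\ne j}w(m)w(j))^p$, for unnormalized $w$. Let $\hat m$ maximize $w$, and let $\bar W=\sum_{m\ne\hat m}w(m)$. For every $m$ we have $\sum_{j\ne m}w(j)\ge\bar W$. Therefore
$$\Phi(w)\ge\bar W^{1+\lambda}\ge\sum_{m\ne\hat m}w(m)^{1+\lambda}.$$
Given $s_1$ and the key, $w_{n+1}(m)^{1+\lambda}$ is the probability of the state path under message $m$. Hence
$$P_e^{(n)}\le\frac1M\sum_{s^{n+1}}\mathbb P(s_1)\,\mathbb E_{u^n}\Phi(w_{n+1}).$$
Here the sum is over paths allowed by $P_\pi$, and the expectation is over i.i.d. key symbols with the path held fixed.

Apply Lemma 5 with $X(a)=T(s_{t+1}|s_t,a)^\beta/g_\lambda(s_t,s_{t+1})$. By homogeneity,
$$\mathbb E_{u_t}\Phi(w_{t+1})\le G_\lambda(s_t,s_{t+1})\,\Phi(w_t).$$
Since $\Phi(w_1)\le M^{1+\lambda}$, we get $P_e^{(n)}\le M^\lambda\max_s(G_\lambda^n\mathbf 1)(s)$. The entrywise inequality $\mathbf 1\le v_\lambda/\min v_\lambda$ now gives (3). ∎

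*Proof of Theorem 3(b).* The Perron eigenvalue is simple, so $E_0$ is analytic. Each finite $\log G_\lambda(s,s')$ is the perspective of a log-moment generating function, hence convex in $\lambda$. It follows that $-E_0=\lim_n n^{-1}\log(\mathbf 1^{\mathsf T}G_\lambda^n\mathbf 1)$ is convex.

Define the kernels
$$K(s'|s)=e^{E_0(\lambda)}G_\lambda(s,s')\frac{v_\lambda(s')}{v_\lambda(s)},\qquad\tilde P(a,s'|s)=K(s'|s)\frac{\pi(a|s)T(s'|s,a)^\beta}{g_\lambda(s,s')}.$$
The kernel $\tilde P$ has the same support as $\pi T$. Write $\tilde{\mathbb E}$ for its stationary expectation. The derivative formula for a simple eigenvalue gives
$$E_0'=-\tilde{\mathbb E}\,\partial_\lambda\log G_\lambda=\tilde{\mathbb E}\log(T^\beta/g_\lambda).$$
In particular, $E_0(0)=0$ and $E_0'(0)=C$. The terms in $v_\lambda$ cancel under stationarity. So, with $e_\lambda=E_0(\lambda)-\lambda E_0'(\lambda)$,
$$\tilde{\mathbb E}\log\frac TK=E_0'(\lambda)-e_\lambda,\qquad\tilde{\mathbb E}\log\frac{\tilde P}{\pi T}=e_\lambda .$$

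Suppose $R>E_0'(\lambda)$, and take $0<\eta<(R-E_0'(\lambda))/3$. Consider the event that $J_n\le n(R-e_\lambda-2\eta)$ and that the log-likelihood ratio of the tilted path law to the reference law is at most $n(e_\lambda+\eta)$. By the ergodic theorem, its tilted probability tends to one. Its reference probability is therefore at least $\frac12e^{-n(e_\lambda+\eta)}$ for large $n$. Apply Lemma 4 with $\gamma=n(e_\lambda+2\eta)$, and let $\eta\downarrow0$. This gives
$$\limsup_n-\frac1n\log\epsilon^*(n,M_n)\le e_\lambda\qquad\text{whenever }R>E_0'(\lambda).\tag{9}$$

If $E_0$ were affine, then $E_0(1)=C$, and (3) would give vanishing error with $M=\lfloor e^{nC-n^{1/4}}\rfloor$. Since $V>0$, this contradicts the converse in Theorem 2(b) at $\epsilon=1/4$, whose proof does not use Assumption 2. Thus $E_0$ is analytic, concave and not affine, so $E_0'$ is strictly decreasing.

For $R\in[E_0'(\lambda^*),C)$, choose $\lambda_0\in(0,\lambda^*]$ with $E_0'(\lambda_0)=R$. By concavity, $e_{\lambda_0}=\max_{\lambda\ge0}\{E_0(\lambda)-\lambda R\}$. Part (a) attains this exponent. Letting $\lambda\downarrow\lambda_0$ in (9) shows that it is optimal. ∎

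### A.5 Proof of Theorem 4

*Achievability.* Fix a small $\zeta>0$. Transmission proceeds in rounds of two phases.

The first phase runs tilted PRAM afresh, with a new uniform message offset, for $n_1=\lceil n(R/C+\zeta)\rceil$ steps. Its limiting rate is below $C=E_0'(0)$. By (3) with a small $\lambda>0$, its decision $\hat m$ is wrong with probability $o(1)$, uniformly in the message and the past.

The second phase lasts $n_2=\lfloor n(1-R/C-2\zeta)\rfloor$ steps. At each step, the key selects a pair $(A_t,A_t')$ from a coupling attaining $D(s_t)$. Message $\hat m$ is assigned $A_t$, and every other message is assigned $A_t'$. Both marginals equal $\pi(\cdot|s_t)$, so the scheme is distribution-preserving. Over this phase the observer computes
$$L=\sum_t\log\frac{T(s_{t+1}|s_t,A_t)}{T(s_{t+1}|s_t,A_t')}.$$

If $D<\infty$, the observer accepts $\hat m$ when $L\ge n_2(D-\zeta)$, and otherwise starts a new round. When $\hat m$ is correct, the ergodic theorem gives acceptance with probability $1-o(1)$, uniformly in the starting state. When it is wrong, $\mathbb Ee^L\le1$, so acceptance has probability at most $e^{-n_2(D-\zeta)}$.

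The expected number of rounds is $1+o(1)$, and each round has at most $n(1-\zeta)+1$ steps. Thus $\mathbb E\tau\le n$ for large $n$, and the error probability is at most $(1+o(1))e^{-n_2(D-\zeta)}$. Let $\zeta\downarrow0$.

If $D=\infty$, the observer accepts only when $L=+\infty$. This has probability zero if $\hat m$ is wrong. If $\hat m$ is correct, each visit to a state with $D(s)=\infty$ produces a term $+\infty$ with a fixed positive probability. Acceptance then has probability $1-o(1)$, and the code makes no errors.

*Converse.* Suppose $D<\infty$. The product coupling shows that, in each state, the transition laws of the supported actions have the same support. Consequently,
$$Y_t=\log\rho_t(\mathbf m)\qquad\text{and}\qquad O_t=\log\frac{\rho_t(\mathbf m)}{1-\rho_t(\mathbf m)}$$
are finite, and their increments are bounded in absolute value by a constant $b$ that depends only on $T$.

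Define $\bar P_t$ as in Appendix A.2, for the scheme at hand. It is the law of $s_{t+1}$ given $\mathcal G_t$ and $u_t$. Therefore
$$\mathbb E[Y_{t+1}-Y_t|\mathcal G_t]=C(s_t)-\mathbb E\big[D_{\rm KL}(\bar P_t\|P_\pi(\cdot|s_t))\mid\mathcal G_t\big]\le C(s_t).\tag{10}$$
Given $\mathcal G_t$, the law of $(a_t(m),a_t(j))$ belongs to $\Pi_{s_t}$. By convexity of divergence in its second argument,
$$\mathbb E_m[O_{t+1}-O_t|\mathcal G_t]\le\sum_{j\ne m}\frac{\rho_t(j)}{1-\rho_t(m)}\,\mathbb E_{u_t}D_{\rm KL}\big(T(\cdot|s_t,a_t(m))\,\|\,T(\cdot|s_t,a_t(j))\big)\le D(s_t).\tag{11}$$

Take a code with $M\ge2$ messages, $\mathbb E\tau\le n$ and error probability $\epsilon$. All posteriors are positive, so $\epsilon>0$. Fix $\zeta\in(0,1/2)$, and let
$$\tau_1=\tau\wedge\inf\{t\ge0:\max_m\rho_{t+1}(m)\ge1-\zeta\}.$$
At $\tau_1$, either the threshold has been reached or $\tau_1=\tau$. So the MAP error at that time is at most $\zeta+\epsilon$. Fano's inequality gives $-\mathbb EY_{\tau_1+1}\le\log2+(\zeta+\epsilon)\log M$. By (10), optional stopping and (4),
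$$C\,\mathbb E\tau_1\ge(1-\zeta-\epsilon)\log M-O(1).\tag{12}$$

For the remaining time, $O_1\le0$ and bounded increments give $O_{\tau_1+1}\le\log(1/\zeta)+b$. At the final time,
$$\mathbb E[1-\rho_{\tau+1}(\mathbf m)]=\mathbb E\Big[1-\sum_m\rho_{\tau+1}(m)^2\Big]\le2\epsilon .$$
Jensen's and Fano's inequalities then give $\mathbb EO_{\tau+1}\ge\log(1/\epsilon)-\epsilon\log M-2\log2$. By (11), optional stopping and (4),
$$D\,\mathbb E(\tau-\tau_1)\ge\log(\zeta/\epsilon)-\epsilon\log M-O(1).\tag{13}$$

Combining (12) and (13) with $M=M_n$ yields
$$n\ge\frac{(1-\zeta-\epsilon)\log M_n}{C}+\frac{\log(\zeta/\epsilon)-\epsilon\log M_n}{D}-O(1),$$
where the constant does not depend on the code. By achievability, we may restrict attention to sequences of codes with $\epsilon\to0$. Divide by $n$, let $n\to\infty$, and then let $\zeta\downarrow0$. This gives
$$\limsup_n-\frac1n\log\epsilon^*_{\rm vl}(n,M_n)\le D\Big(1-\frac RC\Big).\qquad∎$$
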